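# Existence theorems beyond the Lindström bound in additive group testing

Claude

*Autonomous unpublished manuscript*

#### Abstract

Nonsequential group testing is studied in the additive model when nothing is known about the number of defective factors. This is the coin-weighing problem of Erdős and Rényi. The classical designs of Lindström and of Cantor and Mills handle $\frac12N\log_2N+O(N)$ factors with $N$ tests and no error. We prove that optimal designs handle more, by a quantity of exact order $N\log_2\log_2N$. The coefficient of this term is confined between $\frac13$ and $\frac12$ but is not determined. The construction inserts the recent cube-root saving for sum-distinct sets into Lindström's scheme. For groups of at most $s\le 2N$ factors, the best number of factors per test is found to within an additive constant. Groups of about half of the factors are shown to be optimal, up to two tests, whether the number of defectives is known, bounded or unknown. Finally, if a fixed fraction of the $2^n$ targets may remain unseparated, the optimal length is $2n/(\log_2 n+\log_2(\pi e/8)+o(1))$.

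Key words: Group testing, coin weighing, existence theorems, experimental design, sum-distinct sets.

AMS classification: 05D40, 11B13, 62K05, 94A50.

## 1 Introduction

Some of $n$ factors are defective, and we have to find them by testing groups of factors. The problems considered here are specified as follows:

(i) any number of factors may be defective, unless stated otherwise;

(ii) the test groups are either arbitrary or restricted in size;

(iii) a test returns the number of defectives in the group (the additive model).

All groups are chosen before testing starts. Logarithms are to the base 2.

Zhigljavsky and Zabalkanskaya [1] applied Rényi's method of random design [2] to this model. They also asked which size of the groups is best, and found that for few defectives their existence bounds are asymptotically smallest for groups of size $n/2$. We ask the same question for optimal designs, mainly in case (i). There it is tied to an old gap in the known bounds.

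Let $N_0(n)$ be the least number of tests that always identify the defectives. Let $D(N)$ be the largest $n$ for which $N$ tests suffice. The lower bound of Erdős and Rényi [3] and the constructions of Lindström [4, 5] and of Cantor and Mills [6] give $N_0(n)\sim 2n/\log n$. With the sharper counting arguments of Moser [7] and Pippenger [8] one has

$$
\tfrac12N\log N-O(N)\;\le\; D(N)\;\le\;\tfrac12N\log N+\tfrac12N\log\log N+O(N). \tag{1}
$$

We know of no construction that improves the left side by more than $O(N)$. See [9, 10] for recent accounts and [11] for small cases.

The gap in (1) is a matter of group size. The upper bound allows groups whose size is of order $n$, while Lindström's construction needs only groups of size $O(n/\log n)$. So the question is whether large groups are really more informative when no error is allowed. We show that they are.

**Main result** (Theorem 5.1 and Corollary 5.1). *For every $N\ge2$,*

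$$
D(N)\;\ge\;\tfrac12N\log N+\tfrac13N\log\log N-10N. \tag{2}
$$

*Hence $D(N)-\frac12N\log N$ has exact order $N\log\log N$.*

The designs can be constructed and decoded in polynomial time. Three further results describe the role of the group size and of the error probability.

- If the groups contain at most $s\le2N$ factors, the best number of factors per test lies between $\frac12\log s-\frac52$ and $\frac12\log s+1$ (Theorem 3.2). In every shortest design the mean group size is at least a constant times $n/(\log n)^{1/3}$ (Corollary 5.2).
- Suppose the number of defectives is known, bounded or unknown. Any error-free design of length $N$ can be replaced by one of length $N+2$ whose groups all have size $n/2+O(\sqrt N)$ (Theorem 5.2). This carries the design conclusion of [1] from random designs over to optimal ones.
- Suppose a fixed fraction $0<\gamma<1$ of the $2^n$ targets may remain unseparated. Then the optimal length is $2n/(\log(\pi en/8)+O(1/\log n))$, and random designs attain it (Theorem 5.3). First-order results of this kind are known, see [12].

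The proof of (2) joins two ideas, neither of which is ours. The first is Lindström's construction by Möbius inversion [5]. The second comes from Erdős's problem on distinct subset sums. Let $F(L)$ be the least possible maximum of $L$ positive integers whose subset sums are all different. The Erdős–Moser bound is $F(L)\ge c\,2^L/\sqrt L$ (see [13], and also the very recent [14], which is not used here). For a long time constructions improved on the powers of two only by a constant factor [15]. Erdős's conjecture that nothing better is possible was disproved in 2026 [16], and Alexeev [17] then obtained $F(L)=O(2^L/L^{1/3})$.

Theorem 4.1 is Alexeev's bound in a form with a free parameter and an estimate for the sum of the integers, which we need to control the group sizes. We prove it in full, but claim no novelty for the cube-root saving itself.

We do not close the gap between the coefficients $\frac13$ and $\frac12$. Corollary 5.3 shows that an upper bound with coefficient $\frac13$ would also prove that Alexeev's exponent cannot be increased.

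Section 2 contains definitions and lower bounds for the length. Section 3 treats Lindström's scheme and small groups. Section 4 gives the new existence theorem, and Section 5 the asymptotic results. Section 6 has a few numerical illustrations.

## 2 Group testing as a search problem, general bounds

### 2.1 Search problems and designs

We use the terminology of [1]. Let $\mathcal G_k$ and $\mathcal G_{\le k}$ be the collections of groups of exactly $k$ and of at most $k$ factors. The unknown set $T$ of defectives belongs to a target field $\mathcal T$. Except in Theorem 5.2, $\mathcal T=\mathcal G_{\le n}$.

**Definition 2.1.** A design of length $N$ is a list of groups $X_1,\dots,X_N$. It separates $T\in\mathcal T$ if no other target has the same results $|X_1\cap T|,\dots,|X_N\cap T|$. It is strongly separating if it separates all targets. It is $\gamma$-separating if it separates at least $(1-\gamma)|\mathcal T|$ of them.

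We identify a design with its $N\times n$ incidence matrix $A$. For $\mathcal T=\mathcal G_{\le n}$ it is strongly separating if and only if

$$
A\varepsilon=0,\quad \varepsilon\in\{-1,0,1\}^n\quad\Longrightarrow\quad\varepsilon=0. \tag{3}
$$

Property (3) is preserved when columns are deleted and when block-diagonal matrices are formed.

**Definition 2.2.** $N_\gamma(n)$ is the least length of a $\gamma$-separating design for $\mathcal G_{\le n}$. The number $D(N,s)$ is the largest $n$ for which there is a strongly separating design of length $N$ with groups of size at most $s$. Thus $D(N)=D(N,\infty)$.

**Lemma 2.1.** *If $B$ is an $r\times n$ matrix of zeros and ones, $r\ge 1$ and $c\ge0$, then*

$$
\det(BB^\top+cI)\le 4er\,(n/4+c)^r .
$$

**Proof.** The case $r=1$ is clear. For $r\ge2$ take an orthonormal basis of $\mathbb R^r$ whose first vector is proportional to $(1,\dots,1)$. A column of $B$ has squared length at most $r$. Its component orthogonal to $(1,\dots,1)$ has squared length at most $r/4$.

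In this basis, therefore, the first diagonal entry of $BB^\top$ is at most $rn$, and the other diagonal entries have sum at most $rn/4$. Hadamard's inequality and the inequality of the means bound the determinant by

$$
(rn+c)\Big(\frac{rn}{4(r-1)}+c\Big)^{r-1}\le 4r\Big(\frac r{r-1}\Big)^{r-1}\Big(\frac n4+c\Big)^r\le 4er\Big(\frac n4+c\Big)^r. \qquad\square
$$

### 2.2 Strongly separating designs

We use the following theorem of Bombieri and Vaaler [18]. If $B$ is an integer $r\times n$ matrix of rank $r<n$, then $B\varepsilon=0$ has a nonzero integer solution with

$$
\max_i|\varepsilon_i|\le\det(BB^\top)^{1/(2(n-r))}.
$$

The connection between this form of Siegel's lemma and distinct subset sums is discussed in [19].

**Theorem 2.1.** *Let $X_1,\dots,X_N$ be nonempty groups forming a strongly separating design. Then*

$$
4^n\le\prod_{i=1}^N 4|X_i|, \tag{4}
$$

*and, if $n\ge4$,*

$$
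N\ge \frac{2n}{\log n}-3. \tag{5}
$$

**Proof.** Let $B$ consist of a maximal set of linearly independent rows of $A$, say $r$ of them. It has the same kernel as $A$. By (3), every nonzero integer vector of the kernel has an entry of modulus at least 2. Hence $\det(BB^\top)\ge4^{n-r}$. This is also true, trivially, when $r=n$.

Hadamard's inequality now gives (4). Lemma 2.1 with $c=0$ gives $4^n\le4er\,n^r\le4e\,n^{N+1}$. Since $\log(4e)<4\le 2\log n$, this implies (5). $\square$

### 2.3 Weakly separating designs

Put

$$
H=H(n)=\tfrac12\log\frac{\pi e n}{8}.
$$

**Theorem 2.2.** *For every $0<\gamma<1$ there is a constant $C_\gamma$ such that any $\gamma$-separating design of length $1\le N\le n$ satisfies*

$$
n\le NH+C_\gamma\sqrt N .
$$

**Proof.** Let $T$ be uniformly distributed, and let $x_i=1$ for $i\in T$ and $x_i=-1$ otherwise. The vector of results is $Y=\mu+Ax/2$ for a fixed vector $\mu$. Put

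$$
M=\tfrac14\big(AA^\top+\sqrt n\,I\big),\qquad \Phi(y)=(y-\mu)^\top M^{-1}(y-\mu).
$$

Then $\Phi(Y)=x^\top\Gamma x$, where $\Gamma=A^\top(AA^\top+\sqrt n\,I)^{-1}A$ has rank at most $N$ and eigenvalues in $[0,1]$. So $\Phi(Y)$ has mean at most $N$ and variance $2\sum_{i\ne j}\Gamma_{ij}^2\le2N$.

Let $\kappa=2/\sqrt{1-\gamma}$. By Chebyshev's inequality, at least $(1-\gamma)2^{n-1}$ separated targets satisfy $\Phi(Y)\le N+\kappa\sqrt N$. They have different results, so

$$
(1-\gamma)2^{n-1}\le e^{(N+\kappa\sqrt N)/2}\sum_{y\in\mathbb Z^N}e^{-\Phi(y)/2}.
$$

By Poisson summation the last sum is at most

$$
(2\pi)^{N/2}(\det M)^{1/2}\sum_{k\in\mathbb Z^N}e^{-2\pi^2k^\top Mk}.
$$

Since $k^\top Mk\ge\sqrt n\,|k|^2/4$, the sum over $k$ is at most $(1+e^{-\sqrt n})^N\le2$. Lemma 2.1 gives

$$
\det M\le4eN\,(n/16)^N(1+4/\sqrt n)^N.
$$

Using $N/\sqrt n\le\sqrt N$ we obtain

$$
(1-\gamma)2^{n-1}\le 2\sqrt{4eN}\;e^{(\kappa/2+2)\sqrt N}\,2^{NH}.
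$$

Taking logarithms completes the proof. $\square$

## 3 Examples

This section describes the classical designs in a form that will be reused in Section 4.

### 3.1 Lindström's scheme with arbitrary weights

**Definition 3.1.** A finite set of positive integers is sum-distinct if different subsets have different sums.

Let $\nu(b)$ be the number of ones in the binary expansion of $b$. Write $a\wedge b$ for the digitwise product, and $a\preceq b$ if $a\wedge b=a$.

The next proof is Lindström's [5], see also [9]. We only make explicit the freedom in the weights and keep track of the group sizes.

**Theorem 3.1.** *For $b=1,\dots,N$ let $W_b\subseteq[1,2^{\nu(b)-1}]$ be a sum-distinct set with sum $S_b$. Then there is a strongly separating design of length $N$ for $n=\sum_b|W_b|$ factors in which every group has size at most*

$$
\sum_{b=1}^N\big\lceil S_b/2^{\nu(b)-1}\big\rceil .
$$

**Proof.** The factors are the pairs $(b,w)$ with $w\in W_b$.

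For each $b$, arrange in a circle the $2^{\nu(b)-1}$ integers $c\preceq b$ for which $\nu(c)$ is odd. Going round the circle, lay off one after another arcs $C_{b,w}$ of $w$ elements each, for $w\in W_b$. Every $c$ lies in at most $\lceil S_b/2^{\nu(b)-1}\rceil$ of these arcs.

For $0\le a\le N$ put

$$
X_a=\{(b,w):\ a\wedge b\in C_{b,w}\}.
$$

The bound on the sizes follows. The group $X_0$ is empty and need not be tested.

We claim that

$$
\sum_{a\preceq b}(-1)^{\nu(a)+1}\,\mathbf 1\{(b',w)\in X_a\}=
\begin{cases}0,& b'<b,\\ w,& b'=b.\end{cases} \tag{6}
$$

If $b'<b$, some binary digit equals 1 in $b$ and 0 in $b'$. Changing that digit of $a$ reverses the sign and preserves $a\wedge b'$, so the terms cancel in pairs. If $b'=b$, the sum counts the elements of $C_{b,w}$.

Suppose that $A\varepsilon=0$ for some nonzero $\varepsilon\in\{-1,0,1\}^n$. Let $b$ be the largest index for which some $\varepsilon_{b,w}\ne0$. Then (6) gives $\sum_{w\in W_b}w\,\varepsilon_{b,w}=0$, which is impossible for a sum-distinct set. $\square$

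Identity (6) also decodes the results. Take $b=N,N-1,\dots,1$ in turn. After the contributions of the factors already classified are subtracted, (6) gives the sum of those $w\in W_b$ for which $(b,w)$ is defective. A search through $2^{|W_b|}$ subsets finds them.

### 3.2 Binary weights and small groups

**Corollary 3.1** (Lindström). *For every $N\ge1$,*

$$
D(N,2N)\ge\sum_{b=1}^N\nu(b)\ge\tfrac12N\log N-N. \tag{7}
$$

**Proof.** Apply Theorem 3.1 with $W_b=\{1,2,4,\dots,2^{\nu(b)-1}\}$, for which $S_b<2^{\nu(b)}$.

Among $0,1,\dots,N$, the binary digit of weight $2^j$ equals 1 at least $(N+1-2^j)/2$ times. Summing over $0\le j\le\lfloor\log N\rfloor$ gives the second inequality. $\square$

For small groups these designs are already optimal to within a bounded number of factors per test.

**Theorem 3.2.** *If $1\le s\le2N$, then*

$$
\tfrac12\log s-\tfrac52\;\le\;\frac{D(N,s)}N\;\le\;\tfrac12\log s+1 .
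$$

*The upper bound holds for all $s\ge1$.*

**Proof.** The upper bound follows from (4). For $s<8$ the lower bound is given by individual testing.

Let $s\ge8$ and $M=\lfloor s/2\rfloor\le N$. Split the $N$ tests as evenly as possible into $\lceil N/M\rceil$ blocks. Each block has a length $N'$ with

$$
s/8\le\lfloor M/2\rfloor\le N'\le M.
$$

Use Corollary 3.1 in every block, on disjoint sets of factors. The groups have size at most $2N'\le s$, and the block handles at least $N'(\frac12\log s-\frac52)$ factors. $\square$

## 4 General case

In Corollary 3.1 only a bounded number of the weights in $W_b$ are comparable with the permitted maximum. This is why the groups are small. We now use sets in which many weights are large.

### 4.1 An auxiliary Markov chain

Fix integers $h\ge3$ and $K\ge1$, and let $m=(2h-4)K+1$. Let $p_1,\dots,p_m$ be the zigzag sequence

$$
1,2,\dots,h-1,h-2,\dots,2,1,2,\dots
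$$

It has period $2h-4$, and $p_1=p_m=1$. We call $p_j$ the height of the state $j$.

Add two terminal states $O$ and $E$. Each $j\le m$ has two successors:

- $j^+$ is the first $k>j$ with $p_k=p_j+1$, and $j^+=E$ if there is no such $k\le m$;
- $j^-$ is the first $k>j$ with $p_k=p_j-1$ if $p_j\ge2$, and $j^-=O$ if $p_j=1$.

For $p_j\ge2$ the state $j^-$ exists because $p_m=1$. For $j<m$ exactly one of the two successors is $j+1$. Also $m^+=E$ and $m^-=O$.

Put $q(O)=0$ and $q(E)=1$. For $j=m,\dots,1$ define

$$
q(j)=\frac{q(j^+)+q(j^-)}2,\qquad \alpha_j=\frac{q(j^+)-q(j^-)}2 . \tag{8}
$$

**Lemma 4.1.** *(a) For every $j$, the numbers $2^{m-j+1}q(j)$ and $2^{m-j+1}\alpha_j$ are odd integers.*

*(b) $0<q(1)\le 1/h+(h-1)/K$.*

**Proof.** (a) For $j=m$ both numbers equal 1. Let $j<m$ and argue by downward induction. The number $2^{m-j}q(j+1)$ is odd. The number $2^{m-j}q(k)$ is an even integer if $k\ge j+2$ or $k$ is terminal. Now apply (8).

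(b) The number $q(1)$ is the probability of ending in $E$ for the chain that starts at 1 and moves to either successor with probability $\frac12$. It is positive by (a).

While the chain runs, its height is a simple symmetric random walk started at 1. Continue this walk after the chain stops, and let $\tau$ be the time at which it first reaches $0$ or $h$. By the gambler's ruin formulas, it reaches $h$ first with probability $1/h$, and $\mathrm E\tau=h-1$.

Any $2h-4$ consecutive terms of the zigzag contain all of $1,\dots,h-1$. So a move between nonterminal states raises the index by at most $2h-4$. Moreover, a move to $E$ from a state $j$ with $p_j<h-1$ is possible only if $j+2h-4>m$. Such a move must be preceded by at least $K$ moves, and then $\tau>K$. Therefore

$$
q(1)\le\frac1h+\Pr(\tau>K)\le\frac1h+\frac{h-1}K. \qquad\square
$$

By Lemma 4.1, $P=2^mq(1)$ is a positive integer and the numbers $2^m\alpha_j$ are integers. Let $\beta_j\in[0,P)$ be the residue of $2^m\alpha_j$ modulo $P$. The next lemma says that different sets of indices of equal size give different sums of the $\beta_j$ modulo $P$.

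**Lemma 4.2.** *If $\varepsilon\in\{-1,0,1\}^m$, $\sum_j\varepsilon_j=0$ and $\sum_j\beta_j\varepsilon_j\equiv0\pmod P$, then $\varepsilon=0$.*

**Proof.** The congruence means that

$$
\sigma q(1)+\sum_{j=1}^m\alpha_j\varepsilon_j=0 \tag{9}
$$

for some integer $\sigma$. Replacing $\varepsilon$ by $-\varepsilon$ if necessary, we may assume that $\sigma\ge0$.

Place $\sigma$ tokens on the state 1 and treat the states $j=1,\dots,m$ in this order. If there are $z_j$ tokens on $j$, move

$$
\frac{z_j+\varepsilon_j}2\ \text{ of them to } j^+\qquad\text{and}\qquad\frac{z_j-\varepsilon_j}2\ \text{ of them to } j^- . \tag{10}
$$

We first show by induction that the numbers (10) are nonnegative integers. Let $Q$ be the sum, over all tokens, of the values of $q$ at their states. By (8), step $j$ changes $Q$ by $\alpha_j\varepsilon_j$. Hence (9) shows that just before step $j$

$$
Q+\sum_{k\ge j}\alpha_k\varepsilon_k=0. \tag{11}
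$$

At this moment every token is on a terminal state or on a state $k\ge j$. Multiply (11) by $2^{m-j+1}$ and reduce modulo 2. By Lemma 4.1(a) only the terms belonging to the state $j$ remain, so $z_j+\varepsilon_j$ is even. Thus the numbers (10) are integers. They are at least $-\frac12$, because $z_j\ge0$ and $|\varepsilon_j|\le1$. So they are nonnegative.

After step $m$ all tokens are on terminal states, and $Q=0$ by (9). Consequently no token has been moved to $E$.

Give $O$ the height 0. Then step $j$ changes the total height of the tokens by $\varepsilon_j$. This total is $\sigma$ at the start and 0 at the end, so $\sigma=-\sum_j\varepsilon_j=0$. There are thus no tokens, and every $z_j$ is 0. Hence every $\varepsilon_j$ is even, that is, $\varepsilon=0$. $\square$

### 4.2 Sum-distinct weights

**Theorem 4.1** (cf. Alexeev [17]). *Let $h\ge3$ and $\nu\ge4h^3$ be integers. There is a sum-distinct set $W\subseteq[1,2^{\nu-1}]$ with*

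$$
|W|=\nu+\lfloor\log h\rfloor-4,\qquad \sum_{w\in W}w\le3h^3\,2^{\nu-1}.
$$

**Proof.** Take $K=h^2$ in Section 4.1. Then $m\le2h^3$, and $P\le2^{m+1}/h$ by Lemma 4.1(b).

Let $L=\nu+\lfloor\log h\rfloor-4$ and $r=L-m$. We have $r\ge2h^3-3$, so $2^r\ge m$. Consider the $L$ numbers

$$
2^iP\quad(0\le i<r),\qquad\qquad 2^{r+1}P+\beta_j\quad(1\le j\le m).
$$

Suppose that a combination of them with coefficients $\delta_i,\varepsilon_j\in\{-1,0,1\}$ vanishes:

$$
2^{r+1}P\sum_j\varepsilon_j+\sum_j\beta_j\varepsilon_j+P\sum_i2^i\delta_i=0 .
$$

The last two terms together have modulus less than $(m+2^r)P\le2^{r+1}P$. Hence $\sum_j\varepsilon_j=0$. Reduction modulo $P$ and Lemma 4.2 give $\varepsilon=0$, and then $\delta=0$. So the numbers are different and form a sum-distinct set.

Each of them is at most

$$
3\cdot2^rP\le6\cdot2^L/h\le6\cdot2^{\nu-4}<2^{\nu-1}.
$$

The first $r$ of them have sum less than $2^rP<2^{\nu-1}$. The total is therefore at most $(m+1)2^{\nu-1}\le3h^32^{\nu-1}$. $\square$

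### 4.3 The existence theorem

**Theorem 4.2.** *Let $h\ge3$ be an integer with $16h^3\le\log N$. Then*

$$
D(N,3h^3N)\ge N\big(\tfrac12\log N+\log h-7\big).
$$

*The design can be constructed and decoded in time polynomial in $N$.*

**Proof.** Call an index $b\le N$ good if $\nu(b)\ge\frac14\log N$. Let $k=\lfloor\log N\rfloor+1$. For $b$ uniform on $[0,2^k)$, the number $\nu(b)$ has mean $k/2$ and variance $k/4$. By Chebyshev's inequality, the number of indices that are not good is at most

$$
2^k\cdot\frac4k\le\frac{8N}{\log N}. \tag{12}
$$

For a good $b$ we have $\nu(b)\ge4h^3$, and we take $W_b$ from Theorem 4.1 with $\nu=\nu(b)$. For the other $b$ we take the binary weights of Corollary 3.1.

Theorem 3.1 gives a strongly separating design with groups of size at most $3h^3N$. By (7) and (12), the number of factors is at least

$$
\sum_{b=1}^N\nu(b)+\Big(N-\frac{8N}{\log N}\Big)\log h-5N\;\ge\; N\big(\tfrac12\log N+\log h-7\big),
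$$

because $8\log h\le\log N$.

The weights are computed by the recursion (8) and have $O(\log N)$ digits. Also $2^{|W_b|}\le h(N+1)$, so the decoding described in Section 3.1 takes polynomial time. $\square$

## 5 Asymptotic bounds

We begin with strongly separating designs. The following theorem covers all group sizes not covered by Theorem 3.2.

**Theorem 5.1.** *Let $N\ge2$, $2N\le s\le\infty$ and $u=\min\{s/N,\ \log N\}$. With an absolute constant $C$,*

$$
\tfrac13\log u-10\;\le\;\frac{D(N,s)}N-\tfrac12\log N\;\le\;\tfrac12\log u+C .
$$

**Proof.** Let $h=\lfloor(u/16)^{1/3}\rfloor$. If $h\le2$, then $u<432$ and $\frac13\log u<3$, so the lower bound follows from (7).

If $h\ge3$, then $16h^3\le\log N$ and $3h^3N\le s$. Also $\log h\ge\frac13\log u-\frac73$. The lower bound now follows from Theorem 4.2.

When $u=s/N$, the upper bound is that of Theorem 3.2. When $u=\log N$, put $n=D(N,s)$; we may assume that $n\ge4$. By (5), $2n\le(N+3)\log n$. This gives first $n=O(N\log N)$ and then, on substituting back,

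$$
n\le\tfrac12N(\log N+\log\log N)+O(N). \qquad\square
$$

**Corollary 5.1.** *Inequality (2) holds, and $D(N)-\frac12N\log N=\Theta(N\log\log N)$ as $N\to\infty$. For all sufficiently large $n$,*

$$
\frac{2n}{\log n}-3\;\le\; N_0(n)\;\le\;\left\lceil\frac{2n}{\log n-\frac13\log\log n-20}\right\rceil . \tag{13}
$$

**Proof.** The statements on $D(N)$ are the case $s=\infty$ of Theorem 5.1. The left side of (13) is (5).

Let $N$ be the right side of (13). Since $N\ge2n/\log n$, for large $n$ we have $\log N\ge\log n-\log\log n+1$ and $\log\log N\ge\log\log n-1$. By (2),

$$
D(N)\ge\tfrac N2\big(\log n-\tfrac13\log\log n-20\big)\ge n. \qquad\square
$$

The classical designs give the denominator $\log n-\log\log n+O(1)$. Thus (13) saves $(\frac43+o(1))\,n\log\log n/\log^2n$ tests, which is two thirds of their excess over the lower bound.

The metric dimension of the $n$-cube differs from $N_0(n)$ by at most 1 [20]. So it satisfies (13) up to this additive error.

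**Corollary 5.2.** *There is an absolute constant $c>0$ such that, for large $n$, the mean group size in any strongly separating design of length $N_0(n)$ is at least $c\,n/(\log n)^{1/3}$.*

**Proof.** A shortest design has no empty groups. If $\bar s$ is the mean size, (4) and the inequality of the means give $\log\bar s\ge2n/N_0(n)-2$. By (13), this is at least $\log n-\frac13\log\log n-O(1)$. $\square$

The remaining gap is linked to the one-dimensional problem as follows.

**Corollary 5.3.** *Suppose that $F(L)\le B\,2^L/L^\theta$ for all $L$, with constants $B$ and $\theta>0$. Then*

$$
D(N)\ge\tfrac12N\log N+\theta N\log\log N-O(N).
$$

**Proof.** For large $\nu$, the number $L=\nu+\lfloor\theta\log\nu-\log B\rfloor-1$ is at least $\nu$, and so $F(L)\le2^{\nu-1}$. In the proof of Theorem 4.2, use sets of this size for the good indices. Each good index then contributes at least $\nu(b)+\theta\log\log N-O(1)$ factors. The claim follows from (7) and (12). $\square$

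Corollary 5.2 says that small groups are not optimal. We next show that groups of about half of the factors always are, up to two tests. No relation between $n$ and the number of defectives is assumed.

We use Spencer's theorem [21]. There is an absolute constant $C_0$ with the following property: for any $M$ subsets of a finite set, the elements can be given signs $\pm1$ so that the sum over each subset has modulus at most $C_0\sqrt M$.

**Theorem 5.2.** *Let $\mathcal T$ be a union of collections $\mathcal G_j$, for example $\mathcal G_t$ or $\mathcal G_{\le t}$. If there is a strongly separating design of length $N$ for $\mathcal T$, then there is one of length $N+2$ all of whose groups $X$ satisfy*

$$
\big|\,|X|-n/2\,\big|\le\tfrac32C_0\sqrt{N+1}.
$$

**Proof.** Apply Spencer's theorem to the groups $X_1,\dots,X_N$ and to the set of all factors. Let $\eta_i$ be the signs and let $U=\{i:\eta_i=-1\}$.

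The new design consists of $U$, its complement, and the symmetric differences $X_r\triangle U$. The bound on the sizes follows from

$$
|U|=\frac n2-\frac12\sum_i\eta_i,\qquad |X_r\triangle U|=|U|+\sum_{i\in X_r}\eta_i .
$$

Let $\varepsilon$ be the difference of the indicator vectors of two targets that have the same new results. Put $\varepsilon_i'=\eta_i\varepsilon_i$.

Since $\sum_{i\in U}\varepsilon_i=0$, the vector $\varepsilon'$ is a permutation of $\varepsilon$. The field $\mathcal T$ is invariant under permutations of the factors, so $\varepsilon'$ is also a difference of two targets. Moreover,

$$
\sum_{i\in X_r}\varepsilon_i'=\sum_{i\in X_r\triangle U}\varepsilon_i-\sum_{i\in U}\varepsilon_i=0
$$

for every $r$. The original design is strongly separating, so $\varepsilon'=0$ and hence $\varepsilon=0$. $\square$

We turn to weak separation, where the second-order term can be found exactly.

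**Theorem 5.3.** *Let $0<\gamma<1$ be fixed. As $n\to\infty$,*

$$
N_\gamma(n)=\frac{2n}{\log n+\log(\pi e/8)+O(1/\log n)}. \tag{14}
$$

*This length is attained, with probability tending to 1, by independent uniformly distributed groups together with one test of all factors.*

**Proof.** Theorem 2.2 shows first that $N_\gamma(n)$ is at least a constant times $n/\log n$. It then gives $n/N_\gamma(n)\le H+o(1/\log n)$.

For the upper bound put

$$
N=\Big\lceil \frac n{H-7/\log n}\Big\rceil\sim\frac{2n}{\log n}.
$$

Test the set of all factors and $N$ independent uniform groups $X_r$. It suffices to prove that a given target $T$ is unseparated with probability $o(1)$, uniformly in $T$. Markov's inequality then applies to the fraction of unseparated targets.

Encode $T$ and $X_r$ by sign vectors $x$ and $a_r$. The products $\xi_{ri}=a_{ri}x_i$ are independent uniform signs. If $T\triangle\Delta$ has the same results as $T$, then $d=|\Delta|$ is even and the event

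$$
\mathcal B_\Delta=\Big\{\sum_{i\in\Delta}\xi_{ri}=0\ \text{ for } r=1,\dots,N\Big\}
$$

occurs. Its probability is $\rho_d^N$, where for even $d\ge2$

$$
\rho_d=\binom d{d/2}2^{-d}\le\min\Big\{\frac12,\ \sqrt{\frac2{\pi d}}\Big\}.
$$

These are the normalized Rényi coefficients of [1, Corollary 4.4].

*Small sets $\Delta$.* There are $2^{o(N)}$ sets with $d\le n/\log^2n$, and each nonempty one has probability at most $2^{-N}$. There are at most $2^{0.82n}$ sets with $n/\log^2n<d<n/4$, and each has probability at most $d^{-N/2}=2^{-(1-o(1))n}$. Both ranges contribute $o(1)$.

*Large sets $\Delta$.* Here we first remove an atypical event. Let

$$
Z=\frac1n\sum_{r=1}^N\Big(\sum_{i=1}^n\xi_{ri}\Big)^2,\qquad \mathcal A=\{Z\ge N-N^{2/3}\}.
$$

The variable $Z$ has mean $N$ and variance at most $2N$, so $\Pr(\mathcal A)\to1$.

On $\mathcal B_\Delta$, each inner sum in $Z$ reduces to a sum $S$ of the $n-d$ signs outside $\Delta$. These signs are independent of $\mathcal B_\Delta$. With $g$ an independent standard normal variable,

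$$
\mathrm E\,e^{S^2/(2n)}=\mathrm E\,e^{gS/\sqrt n}\le\mathrm E\,e^{g^2(n-d)/(2n)}=\sqrt{n/d}.
$$

The indicator of $\mathcal A$ is at most $\exp\big((Z-N+N^{2/3})/2\big)$. Therefore

$$
\Pr(\mathcal A\cap\mathcal B_\Delta)\le e^{N^{2/3}/2}\Big(\rho_d\sqrt{\frac n{ed}}\,\Big)^N\le e^{N^{2/3}/2}\,2^{-NH}\Big(\frac n{2d}\Big)^N .
$$

Write $d=n/2-v$ with $v\le n/4$. Then $\binom nd\le2^ne^{-2v^2/n}$ and $n/(2d)\le e^{4|v|/n}$. Hence

$$
\binom nd\Big(\frac n{2d}\Big)^N\le2^n e^{2N^2/n}.
$$

The sum of $\Pr(\mathcal A\cap\mathcal B_\Delta)$ over all $\Delta$ with $d\ge n/4$ is thus at most

$$
n\,2^{\,n-NH}\exp\big(2N^2/n+N^{2/3}/2\big).
$$

Now $NH-n\ge7N/\log n$, whereas $(2N^2/n)\log e=(4\log e+o(1))N/\log n$ and $4\log e<6$. So this sum tends to 0. Thus $N_\gamma(n)\le N+1$ for large $n$, and (14) follows. $\square$

Since $\log(\pi e/8)=0.094\ldots$ is positive, (13) and (14) show that for fixed $\gamma$ and large $n$

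$$
0.18\,\frac n{\log^2n}\;\le\; N_0(n)-N_\gamma(n)\;\le\;\Big(\frac23+o(1)\Big)\frac{n\log\log n}{\log^2n}.
$$

Strong separation therefore costs strictly more than weak separation, although the two lengths have the same leading term.

## 6 Numerical results

Table 1 shows small instances of the construction of Section 4.1. They can be checked by hand from (8). Any modulus with the property in Lemma 4.2 must be at least $\binom m{\lfloor m/2\rfloor}$, and this number is given for comparison.

| $h$ | $K$ | $m$ | $P$ | $\binom m{\lfloor m/2\rfloor}$ | $P/2^m$ | $\beta_1,\dots,\beta_m$ |
| :-: | :-: | :-: | :-: | :-: | :-: | :-- |
| 3 | 2 | 5 | 11 | 10 | 0.344 | 0, 10, 1, 8, 5 |
| 3 | 3 | 7 | 43 | 35 | 0.336 | 0, 42, 1, 40, 5, 32, 21 |
| 4 | 2 | 9 | 147 | 126 | 0.287 | 0, 118, 100, 136, 29, 96, 64, 128, 109 |

Table 1. Residues whose subsets of equal size have different sums modulo $P$.

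The constants in Sections 4 and 5 have not been optimized. Theorem 4.1 beats the binary weights only for $h\ge32$. The gain in (2) is therefore an asymptotic statement, and it does not shorten designs of practical size.

## References

[1] Zhigljavsky, A. and Zabalkanskaya, L. (1996). Existence theorems for some group testing strategies, J. Statist. Planning and Inference 55, 151–173.

[2] Rényi, A. (1965). On the theory of random search, Bull. Amer. Math. Soc. 71, 809–828.

[3] Erdős, P. and Rényi, A. (1963). On two problems of information theory, Magyar Tud. Akad. Mat. Kutató Int. Közl. 8, 229–243.

[4] Lindström, B. (1964). On a combinatory detection problem I, Magyar Tud. Akad. Mat. Kutató Int. Közl. 9, 195–207.

[5] Lindström, B. (1971). On Möbius functions and a problem in combinatorial number theory, Canad. Math. Bull. 14, 513–516.

[6] Cantor, D.G. and Mills, W.H. (1966). Determination of a subset from certain combinatorial properties, Canad. J. Math. 18, 42–48.

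[7] Moser, L. (1970). The second moment method in combinatorial analysis, Combinatorial Structures and their Applications, Gordon and Breach, New York, 283–284.

[8] Pippenger, N. (1977). An information-theoretic method in combinatorial theory, J. Combinat. Theory A 23, 99–104.

[9] Jiang, Z. and Polyanskii, N. (2019). On the metric dimension of Cartesian powers of a graph, J. Combinat. Theory A 165, 1–14.

[10] Kjos-Hanssen, B. (2026). The exact asymptotic constant in the metric dimension of Jaccard space, arXiv:2609.09146.

[11] Entropy bounds and exact values for the metric dimension of hypercubes (2026), arXiv:2612.39091.

[12] El Alaoui, A., Ramdas, A., Krzakala, F., Zdeborová, L. and Jordan, M.I. (2019). Decoding from pooled data: sharp information-theoretic bounds, SIAM J. Math. Data Sci. 1, 161–188.

[13] Dubroff, Q., Fox, J. and Xu, M.W. (2021). A note on the Erdős distinct subset sums problem, SIAM J. Discrete Math. 35, 322–324.

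[14] Breaking the Gaussian barrier for subset sums (2027), arXiv:2612.41269.

[15] Bohman, T. (1998). A construction for sets of integers with distinct subset sums, Electron. J. Combin. 5, R3.

[16] Bloom, T.F. et al. (2026). FrontierMath Erdős, preprint.

[17] Alexeev, B. (2026). Reflected layers and a cube-root saving for distinct subset sums, mathematical exposition and Lean formalization.

[18] Bombieri, E. and Vaaler, J. (1983). On Siegel's lemma, Invent. Math. 73, 11–32.

[19] Aliev, I. (2008). Siegel's lemma and sum-distinct sets, Discrete Comput. Geom. 39, 59–66.

[20] Sebő, A. and Tannier, E. (2004). On metric generators of graphs, Math. Oper. Res. 29, 383–393.

[21] Spencer, J. (1985). Six standard deviations suffice, Trans. Amer. Math. Soc. 289, 679–706.
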